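# On the converse to high-dimensional wavelet eigenanalysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an $r$-variate fractional process is observed through a fixed coordinates matrix in high-dimensional noise, $r$ eigenvalues of the wavelet random matrices follow power laws across scales and the others stay bounded. In this paper, we prove the converse. If the wavelet eigenvalues of a Gaussian process with stationary increments display this pattern, then the process is the sum of an $r$-variate scaling signal and a noise term with bounded wavelet matrices. The coordinates matrix is deterministic and does not depend on the scale. Nothing is assumed about the spectral measure, or about the dimension relative to the sample size. The corresponding statement for Fourier spectra is false. For mean wavelet matrices, we remove Gaussianity and find the optimal constant when there are $m$ distinct exponents over $J$ octaves. It shows that the converse holds up to subpolynomial factors in the scale if $m=o(J)$, and can fail if $m$ is proportional to $J$.

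## 1 Introduction

A *wavelet* is a function $\psi$ of unit $L^2(\mathbb R)$ norm whose first $N\ge1$ moments vanish. Filtering a $p$-variate process $Y=\{Y(t)\}_{t\in\mathbb Z}$ with dilates of $\psi$ produces vectors $D(2^j,k)\in\mathbb R^p$, indexed by an octave $j$ and a shift $k$. For a sample size $n$, the *wavelet random matrix* at scale $2^j$ is
$$
\mathbf W(2^j)=\frac1{n_j}\sum_{k=1}^{n_j}D(2^j,k)D(2^j,k)^*,\qquad n_j=\frac n{2^j}. \tag{1.1}
$$
*Wavelet eigenanalysis* (Abry and Didier (2018a, 2018b)) reads the scaling exponents of $Y$ off the growth of the eigenvalues of (1.1). Abry, Boniece, Didier and Wendt (2021), hereinafter ABDW, justified the method in high dimensions for the model
$$
Y(t)=\mathbf PX(t)+Z(t). \tag{1.2}
$$
In (1.2), $X$ is an $r$-variate fractional process with exponents $h_1,\dots,h_r$, the $p\times r$ matrix $\mathbf P$ is deterministic, and the noise $Z$ has bounded wavelet matrices. They showed that $r$ eigenvalues of (1.1) grow like $2^{j(2h_q+1)}$, while the other $p-r$ are bounded in probability.

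In this paper, we ask whether the implication can be reversed: *does this eigenvalue pattern force the model (1.2)?* This is the direction needed in data analysis, where the eigenvalues are observed and the model is not.

There are two reasons for doubt. First, the eigenvalues do not change if each matrix $\mathbf W(2^j)$ is rotated separately, whereas (1.2) requires one matrix $\mathbf P$ for all scales. Second, in high dimensions and under strong dependence, $\mathbf W(2^j)$ can have low rank without resembling its mean, so its range may be entirely random. Both phenomena occur once the hypotheses are slightly relaxed (Section 4). Nevertheless, the answer is affirmative.

Earlier work on wavelet eigenvalues starts from a fixed system of scaling coordinates. This includes the regression methodology of Abry et al. (2022) and the results of Abry, Didier, Orejola and Wendt (2024, 2025) on a growing number of latent components. The same is true of eigenanalysis for cointegrated series (Chen and Hurvich (2006), Zhang et al. (2019)).

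The closest converse statements come from factor analysis, where eigenvalues diverge with the dimension rather than with the scale. Chamberlain and Rothschild (1983) derived a factor representation from the eigenvalues of a covariance matrix. Forni and Lippi (2001) did so from the eigenvalues of a spectral density, and their loadings are filters that vary with the frequency. Neither theorem relates eigenspaces at different scales.

In turn, the passage from singular values to fixed subspaces is the subject of Oseledets' theorem, as proved by Raghunathan (1979) and Ruelle (1979). For quantitative versions, which allow small exponential losses or assume uniform singular value gaps, see Gouëzel and Stoyanov (2019), Bochi et al. (2019) and Quas et al. (2019). These arguments need consecutive matrices to be comparable. For (1.1) there is no such pathwise relation, since the coefficients of an orthonormal wavelet expansion can take arbitrary values.

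To be more precise, suppose $Y$ is Gaussian with stationary increments of order $N$. Suppose also that, at each octave $j\le J$, the eigenvalue pattern holds up to a constant factor with probability at least $\theta>0$. Theorem 3.1 produces a deterministic $\mathbf P$ for which (1.2) holds, the rescaled wavelet matrices of $X$ are bounded and nondegenerate, and
$$
\max_{j\le J}\ \mathbb E\|\mathbf W_Z(2^j)\|\le C. \tag{1.3}
$$
The constant does not depend on $n$, $p$ or $J$. Theorems 3.2 and 3.3 concern mean wavelet matrices and arbitrary $r$. For Daubechies-type wavelets, $m$ distinct exponents and large $J/m$, the best bound on $\max_j\|\mathbb E\mathbf W_Z(2^j)\|$ is
$$
\Big(\frac{C\,J/m}{\log(J/m)}\Big)^{2m}, \tag{1.4}
$$
up to the value of $C$. To the best of our knowledge, these are the first converse results for wavelet eigenvalues, even in fixed dimension.

The mechanism is spectral leakage. A wavelet with finitely many vanishing moments responds to all low frequencies, so whatever is present at one octave is also present, attenuated, at finer ones. A direction that kept turning with the scale would therefore create additional large eigenvalues. The main difficulty is to use this fact without any concentration of $\mathbf W(2^j)$ around its mean. We do so through a dimension-free comparison inequality for minors of Gaussian matrices (Lemma B.4).

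The paper is organized as follows. Section 2 sets up the framework and Section 3 states the results. Section 4 contains examples that delimit them. The proofs are in Section 5, and Section 6 lists open problems. The wavelet assumptions and auxiliary lemmas are in the appendix.

## 2 Framework

### 2.1 Notation

For a real matrix $\mathbf A$, we write $\mathbf A^*$ for its transpose and $\|\mathbf A\|$ for its spectral norm. Its singular values are $\sigma_1(\mathbf A)\ge\sigma_2(\mathbf A)\ge\dots$, padded with zeros (**n.b.**: ABDW use increasing order). The $k$-th exterior power satisfies
$$
\|\wedge^k\mathbf A\|=\sigma_1(\mathbf A)\cdots\sigma_k(\mathbf A)=\sup_{\mathbf U,\mathbf V}|\det(\mathbf U^*\mathbf A\mathbf V)|, \tag{2.1}
$$
where $\mathbf U$ and $\mathbf V$ range over matrices with $k$ orthonormal columns. For random $\mathbf A$, let $\|\mathbf A\|_{L^2}=(\mathbb E\|\mathbf A\|^2)^{1/2}$. The positive semidefinite order is denoted by $\preceq$, and $\Pi_{\mathcal V}$ is the orthogonal projection onto a subspace $\mathcal V$. We identify the circle $\mathbb T$ with $(-\pi,\pi]$.

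### 2.2 Measurements

Let $\Delta Y(t)=Y(t)-Y(t-1)$. We always suppose that $\Delta^NY$ is centered and weakly stationary. Thus
$$
\Delta^NY(t)=\int_{\mathbb T}e^{\mathbf itx}\zeta(dx),
$$
with a matrix-valued spectral measure $\mathbf F$. The measure is arbitrary, and in particular it may have atoms.

### 2.3 Wavelet analysis

We use a compactly supported orthonormal multiresolution analysis (MRA) with scaling function $\phi$ and wavelet $\psi$. It satisfies conditions $(W1)$–$(W3)$ of ABDW, recalled in Appendix A. For $j\ge1$,
$$
D(2^j,k)=\sum_\ell Y(\ell)h_{j,2^jk-\ell},\qquad h_{j,\ell}=2^{-j/2}\int\phi(t+\ell)\psi(2^{-j}t)\,dt .
$$
Let $\mathcal H_j(x)=\sum_\ell h_{j,\ell}e^{-\mathbf i\ell x}$. Then $\varphi_j(x)=\mathcal H_j(x)/(1-e^{-\mathbf ix})^N$ is a trigonometric polynomial, and
$$
D(2^j,k)=\int_{\mathbb T}e^{\mathbf i2^jkx}\varphi_j(x)\,\zeta(dx). \tag{2.2}
$$
We consider the octaves $1\le j\le J$, where $2^J$ divides $n$. As in ABDW, we work with exactly $n/2^j$ coefficients, all free of border effects.

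### 2.4 Wavelet random matrices and assumptions

Fix $1\le r\le p$ and exponents $N>h_1\ge\dots\ge h_r>-1/2$. Set
$$
\gamma_q=h_q+\tfrac12\ \ (q\le r),\qquad\gamma_q=0\ \ (q>r),\qquad\boldsymbol\gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r),\qquad\nu=N+\tfrac12 .
$$
For $K\ge1$, let $\mathcal P_j(K)$ be the set of positive semidefinite $p\times p$ matrices $\mathbf S$ such that
$$
K^{-1}2^{2j\gamma_q}\le1+\sigma_q(\mathbf S)\le K\,2^{2j\gamma_q},\qquad q=1,\dots,p. \tag{2.3}
$$
This is the pattern of $r$ power laws and $p-r$ bounded eigenvalues. We use one or the other of the following assumptions.

**Assumption (A1).** $\Delta^NY$ is Gaussian and, for some $\theta>0$, $\mathbb P\big(\mathbf W(2^j)\in\mathcal P_j(K)\big)\ge\theta$ for each $j=1,\dots,J$.

**Assumption (A2).** $\mathbb E\mathbf W(2^j)\in\mathcal P_j(K)$ for each $j=1,\dots,J$.

Neither assumption mentions eigenvectors or the joint behavior of two octaves.

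Given a $p\times r$ matrix $\mathbf P$ with orthonormal columns, we define
$$
X=\mathbf P^*Y,\qquad Z=(\mathbf I-\mathbf P\mathbf P^*)Y,\qquad\widehat{\mathbf B}(2^j)=2^{-j\boldsymbol\gamma}\,\mathbf W_X(2^j)\,2^{-j\boldsymbol\gamma}. \tag{2.4}
$$
Here $\mathbf W_X$ and $\mathbf W_Z$ are the matrices (1.1) for $X$ and $Z$. Then (1.2) holds, and $\widehat{\mathbf B}$ plays the role of the auxiliary matrix of ABDW.

## 3 Main results

### 3.1 From wavelet eigenvalues to scaling coordinates

The first theorem shows that the eigenvalue pattern and the signal-plus-noise model are equivalent.

**Theorem 3.1.** *Assume $(W1)$–$(W3)$ and $(A1)$. Then there is a deterministic $p\times r$ matrix $\mathbf P$ with orthonormal columns such that, in the notation (2.4),*
$$
\mathbb E\|\mathbf W_Z(2^j)\|+\mathbb E\|\widehat{\mathbf B}(2^j)\|\le C,\qquad1\le j\le J, \tag{3.1}
$$
$$
\mathbb P\big(\det\widehat{\mathbf B}(2^j)\le t\big)\le C\,t^{1/(2r)},\qquad t>0,\quad C\le j\le J. \tag{3.2}
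$$
*The constant $C$ depends only on the MRA, $\boldsymbol\gamma$, $K$ and $\theta$.*

*Conversely, (3.1) and (3.2) imply the probability bound in $(A1)$ for every $\theta<1$, with $K$ depending only on $C$, $\boldsymbol\gamma$ and $\theta$.*

For mean matrices, Gaussianity can be dropped.

**Corollary 3.1.** *Assume $(W1)$–$(W3)$ and $(A2)$. Then, for some $\mathbf P$ as above, $\|\mathbb E\mathbf W_Z(2^j)\|+\|\mathbb E\widehat{\mathbf B}(2^j)\|\le C$ for $1\le j\le J$, and $\mathbb E\widehat{\mathbf B}(2^j)\succeq C^{-1}\mathbf I$ for $C\le j\le J$. Here $C$ depends only on the MRA, $\boldsymbol\gamma$ and $K$.*

**Remark 3.1.**

(i) Since $C$ is free of $n$, $p$ and $J$, Theorem 3.1 applies along any three-way limit of sample size, dimension and scale. The condition $p2^J/n=O(1)$ is not needed.

(ii) Relation (3.1) gives the noise assumption of ABDW. Together with (3.2), it also gives tightness of $\widehat{\mathbf B}$ and of its inverse. Their further assumption that $\widehat{\mathbf B}$ converges cannot be deduced from eigenvalues (Example 4.3).

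(iii) We do not claim that $X$ and $Z$ are uncorrelated. ABDW note that this is inessential to their results.

We now let $r$ be arbitrary and allow the exponents to crowd together. Let $m$ be the number of distinct values among $\gamma_1,\dots,\gamma_r$. Let $\delta$ be the smallest distance between distinct elements of $\{0,\gamma_1,\dots,\gamma_r\}$, and set
$$
\Phi(u)=\frac{u+e}{\log(u+e)} .
$$
Condition $(W4)$, stated in Appendix A, holds for all Daubechies wavelets.

**Theorem 3.2.** *Assume $(W1)$–$(W4)$ and $(A2)$. Let the columns of $\mathbf P$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\mathbb E\mathbf W(2^J)$, in decreasing order, and let $\boldsymbol\Gamma=\mathbf P\boldsymbol\gamma\mathbf P^*$. Then, for $1\le j\le J$,*
$$
\kappa^{-1}2^{2j\boldsymbol\Gamma}\preceq\mathbf I+\mathbb E\mathbf W(2^j)\preceq\kappa\,2^{2j\boldsymbol\Gamma},\qquad\kappa=\big(C\min\{\delta^{-1},\Phi(J/m)\}\big)^{2m}, \tag{3.3}
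$$
*where $C$ depends only on the MRA and $K$. In particular, $\|\mathbb E\mathbf W_Z(2^j)\|\le\kappa$.*

The gap-free bound in (3.3) cannot be improved by any other choice of coordinates.

**Theorem 3.3.** *Assume $(W1)$–$(W3)$. There are constants $K,u_0,c>0$, depending only on the MRA, with the following property. Whenever $J\ge u_0m$, some stationary Gaussian process in dimension $p=m+1$ satisfies $(A2)$ with $r=m$ distinct exponents, and yet*
$$
\max_{1\le j\le J}\ \mathbf v^*\,\mathbb E\mathbf W(2^j)\,\mathbf v\ge\big(c\,\Phi(J/m)\big)^{2m}\quad\text{for every unit vector }\mathbf v. \tag{3.4}
$$
*Hence $\max_j\|\mathbb E\mathbf W_Z(2^j)\|\ge(c\,\Phi(J/m))^{2m}$ in every decomposition (1.2) with a deterministic $p\times r$ matrix $\mathbf P$.*

**Remark 3.2.** If $m=o(J)$, then $\kappa=2^{o(J)}$, whatever the multiplicities of the exponents. If $m\sim\varepsilon J$ for a small fixed $\varepsilon>0$, then (3.4) is at least a positive power of the largest scale $2^J$. In that case the smallest eigenvalue is bounded at every octave, but no fixed linear combination of the coordinates has comparably small wavelet variances.

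### 3.2 Consequences for statistical inference: a short discussion

Theorem 3.1 makes the consistency of wavelet eigenvectors a consequence of the eigenvalues alone. Suppose $\gamma_k>\gamma_{k+1}$. Let $\mathcal V$ be the orthogonal complement of the first $k$ columns of $\mathbf P$, and let $\widehat{\mathbf U}$ contain the top $k$ eigenvectors of $\mathbf W(2^j)$. The two parts of the theorem give, for large $j\le J$,
$$
\|\Pi_{\mathcal V}\widehat{\mathbf U}\|\le\frac{\|\Pi_{\mathcal V}\mathbf W(2^j)^{1/2}\|}{\sigma_k(\mathbf W(2^j))^{1/2}}=O_{\mathbb P}\big(2^{-j(\gamma_k-\gamma_{k+1})}\big).
$$
Thus two distinct slopes in the log-eigenvalue diagram imply that a fractional cointegrating space $\mathcal V$ exists, and they give a rate at which it is estimated.

Theorem 3.2 also applies to a single data set, with no stochastic assumption. Extend the data, possibly after reflection, to a periodic sequence $y$. Let $Y(t)=\epsilon\,y(t+U)$, where $U$ is uniform over a period and $\epsilon$ is an independent random sign. Then $Y$ is centered and stationary, and $\mathbb E\mathbf W(2^j)$ is the undecimated sample wavelet covariance of the data. For these matrices, $(A2)$ can be checked by computation.

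## 4 Examples

**Example 4.1 (the converse fails without leakage).** Let $p=2$, $r=1$ and
$$
A_j=\{x:\pi2^{-j}<|x|\le\pi2^{1-j}\}. \tag{4.1}
$$
Let $\mathbf u_j$ alternate between the two canonical vectors. Give $Y$ the spectral density $(2\pi)^{-1}(\mathbf I+2^{2j\gamma_1}\mathbf u_j\mathbf u_j^*)$ on $A_j$ for $j\le J$, and zero elsewhere. Its eigenvalues show one power law and one constant. So do those of $\mathbb E\mathbf W(2^j)=\mathbf I+2^{2j\gamma_1}\mathbf u_j\mathbf u_j^*$ for the Shannon filters $|\mathcal H_j|^2=2^j\mathbf 1_{A_j}$. However, every unit vector has wavelet variance at least $2^{2(J-1)\gamma_1-1}$ at octave $J-1$ or $J$. So (1.3) fails for every $\mathbf P$ as $J$ grows.

**Example 4.2 (random coordinates).** Let $\xi,\xi'$ be independent $\mathcal N(0,\mathbf I/p)$ vectors, with $p\ge3$. For $Y(t)=t^N\xi$, the matrix $\mathbf W(2^j)$ is a multiple of $\xi\xi^*$ of order $2^{2j\nu}$. The eigenvalue pattern holds with $r=1$ and $h_1=N$, but no deterministic $\mathbf P$ works. Hence the condition $h_1<N$ is necessary.

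Next, let $Y(t)=2^{Jh}(\xi\cos xt+\xi'\sin xt)$, where $x=\eta2^{-J}$ and $\eta$ is as in Lemma B.1. For large $n$, the pattern with $r=2$ and $h_1=h_2=h$ holds on any fixed number of octaves ending at $J$. The range of $\mathbf W(2^j)$ is again random. Hence a bounded window of coarse octaves does not suffice in $(A1)$.

**Example 4.3 (the signal need not be asymptotically self-similar).** Let $p=r=2$ and $\gamma_1>\gamma_2$. Set
$$
c_{q\ell}=\int|\widehat\psi(x)|^2|x|^{-\gamma_q-\gamma_\ell}dx,\qquad\beta=\frac{c_{12}^2}{c_{11}c_{22}},\qquad b(x)=\sin\sqrt{\log(4/|x|)} .
$$
Give $Y$ the generalized spectral density
$$
|x|^{-\boldsymbol\gamma}\begin{pmatrix}1&b(x)\\b(x)&1+\beta b(x)^2\end{pmatrix}|x|^{-\boldsymbol\gamma}.
$$
With $b_j=b(2^{-j})$, relations (B.1), (B.2) and dominated convergence give
$$
2^{-j\boldsymbol\gamma}\,\mathbb E\mathbf W(2^j)\,2^{-j\boldsymbol\gamma}=\begin{pmatrix}c_{11}&c_{12}b_j\\c_{12}b_j&c_{22}(1+\beta b_j^2)\end{pmatrix}+o(1).
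$$
The determinant tends to $c_{11}c_{22}$, so $\sigma_q(\mathbb E\mathbf W(2^j))\sim c_{qq}2^{2j\gamma_q}$ for $q=1,2$. Up to a scalar, the second coordinate is the only linear combination with exponent $h_2$. Its rescaled wavelet variance does not converge.

## 5 Proofs of the main results

In Sections 5.1 and 5.2, positive constants $c,C$ depend only on the MRA, $\boldsymbol\gamma$, $K$ and $\theta$, and may change from line to line.

A *filter* is a bounded measurable function $\varphi$ on $\mathbb T$ with $\varphi(-x)=\overline{\varphi(x)}$. For $0\le j\le J$, let $\mathbf D_j[\varphi]$ be the real $p\times n_j$ matrix with columns
$$
n_j^{-1/2}\int_{\mathbb T}e^{\mathbf i2^jkx}\varphi(x)\,\zeta(dx),\qquad k=1,\dots,n_j .
$$
By (2.2), $\mathbf W(2^j)=\mathbf D_j\mathbf D_j^*$, where $\mathbf D_j:=\mathbf D_j[\varphi_j]$.

With $\eta$ as in Lemma B.1, let $I_0=\mathbb T$ and $I_j=\{|x|\le\eta2^{-j}\}$ for $j\ge1$. The low frequencies that leak into octave $j$ are represented by
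$$
\mathbf L_j=2^{j\nu}\mathbf D_j[\mathbf 1_{I_j}],\qquad\mathbf M_j=\mathbb E\mathbf L_j\mathbf L_j^*=2^{2j\nu}\mathbf F(I_j).
$$
Since the sets $I_j$ are nested,
$$
\mathbf M_{j+1}\preceq2^{2\nu}\mathbf M_j. \tag{5.1}
$$

We use the following inequality of Carbery and Wright (2001, Theorem 8). Let $Q\not\equiv0$ be a polynomial of degree at most $d$ in a Gaussian vector, with values in a finite-dimensional normed space. Then, for an absolute constant $C_0$,
$$
\mathbb P(\|Q\|\le t)\le C_0\,d\,\big(t/\|Q\|_{L^2}\big)^{1/d},\qquad t>0. \tag{5.2}
$$
Under $(A1)$, taking $Q=\wedge^q\mathbf D_j$ yields
$$
\|\wedge^q\mathbf D_j\|_{L^2}\le C\,2^{j(\gamma_1+\dots+\gamma_q)},\qquad q\le r+1,\quad1\le j\le J. \tag{5.3}
$$

### 5.1 Proving Theorem 3.1

The coordinates are built one exponent at a time, starting from the largest. For $1\le k\le r+1$, consider the following statement.

$(S_k)$: *there is a deterministic symmetric matrix $\boldsymbol\Gamma$, with eigenvalues $\max\{\gamma_q,\gamma_k\}$, $q=1,\dots,p$, such that $\|2^{-j\boldsymbol\Gamma}\mathbf L_j\|_{L^2}\le C$ for $0\le j\le J$.*

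**Proposition 5.1.** *Assume $(W1)$–$(W3)$ and $(A1)$. For $1\le k\le r$, $(S_k)$ implies $(S_{k+1})$.*

We first deduce the theorem from the proposition.

**Proof of Theorem 3.1.** Let $j_*$ be as in Lemma B.1(ii). If $J<j_*$, any $\mathbf P$ works by (5.3), since (3.2) can be made vacuous. So let $J\ge j_*$. By (B.1), Lemma B.2 and (5.3),
$$
\|\mathbf L_j\|_{L^2}\le C\|\mathbf D_j\|_{L^2}\le C2^{j\gamma_1},\qquad j\ge1 .
$$
By Lemmas B.1(ii) and B.2, also $\|\mathbf L_0\|_{L^2}\le C\sum_{j\le j_*}\|\mathbf D_j\|_{L^2}\le C$. Hence $(S_1)$ holds, and the proposition gives $(S_{r+1})$.

Write the resulting matrix as $\boldsymbol\Gamma=\mathbf P\boldsymbol\gamma\mathbf P^*$. Lemma B.3 gives $\|2^{-j\boldsymbol\Gamma}\mathbf D_j\|_{L^2}\le C$, which is (3.1).

By $(A1)$ and Markov's inequality, with probability at least $\theta/2$ we have both $\mathbf W(2^j)\in\mathcal P_j(K)$ and $\|\mathbf W_Z(2^j)\|\le C$. Weyl's inequality gives
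$$
|\sigma_q(\mathbf D_j)-\sigma_q(\mathbf P^*\mathbf D_j)|\le\|\mathbf W_Z(2^j)\|^{1/2}. \tag{5.4}
$$
So, on that event and for $j\ge C$, we have $\sigma_q(\mathbf P^*\mathbf D_j)\ge c2^{j\gamma_q}$ for all $q\le r$. It follows that $\|\det\widehat{\mathbf B}(2^j)\|_{L^2}\ge c$. Now (5.2) with $d=2r$ proves (3.2).

Conversely, assume (3.1) and (3.2). With any prescribed probability less than one, $\|\mathbf W_Z(2^j)\|$ and $\|\widehat{\mathbf B}(2^j)\|$ are bounded by a constant, and so is $\|\widehat{\mathbf B}(2^j)^{-1}\|$ if $j\ge C$. Then (2.3) follows from (5.4). For $j<C$, its lower bound is trivial once $K$ is large. $\Box$

**Proof of Corollary 3.1.** Convolve $\mathbf F$ with a narrow symmetric probability density. Since the $\varphi_j$ are continuous, this changes the $J$ matrices $\mathbb E\mathbf W(2^j)$ arbitrarily little. A Gaussian process whose $N$-th increments have the new spectral measure has mixing increments. So, for large $n$, it satisfies $(A1)$ with constants $2K$ and $1/2$.

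Apply Theorem 3.1. Relations (3.1) and (3.2) imply that $\widehat{\mathbf B}(2^j)\succeq c\mathbf I$ with probability at least $1/2$ for $j\ge C$. This proves the claims for the new process. The constants do not depend on the smoothing, so a sufficiently narrow density gives them for $Y$. $\Box$

### 5.2 Proving Proposition 5.1

The proof has four steps.

- **(a)** The top $k$ singular values of $\mathbf D_j$ are already produced by the frequencies within a bounded number of octaves of $2^{-j}$.
- **(b)** Much lower frequencies are independent of these, and both groups leak into a common finer octave. The minors of order $k+1$ are small there, which confines the lower frequencies to a deterministic subspace.
- **(c)** Consequently, the deterministic matrices $\mathbf M_j$ inherit the eigenvalue pattern.
- **(d)** By (5.1), their eigenspaces align across scales.

Step (b) extracts the linear coefficient of a bordered minor. This device goes back to Flanders (1962), who used it for linear spaces of matrices of bounded rank.

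**Proof of Proposition 5.1.** If $\gamma_k=\gamma_{k+1}$ or $k=p$, the two statements coincide. So assume $\gamma_k>\gamma_{k+1}$ and $k<p$. Let $\boldsymbol\Gamma$ be given by $(S_k)$. For an octave $j$, write
$$
\mathbf G=2^{j\boldsymbol\Gamma},\qquad\mu_q=2^{j\gamma_q},\qquad V=\mu_1\cdots\mu_k=\|\wedge^k\mathbf G\| .
$$

**Step (a).** For an integer $w\ge1$ and $w<j\le J-w$, set
$$
i=j-w,\qquad\mathbf A_1=\mathbf D_j[\varphi_j\mathbf 1_{I_i\setminus I_{j+w}}].
$$
Let $j$ exceed a large constant. By $(A1)$, Lemma B.3 and Markov's inequality, with probability at least $\theta/2$,
$$
\|\wedge^k\mathbf D_j\|\ge cV,\qquad\|\mathbf G^{-1}\mathbf D_j\|\le C,\qquad\|\mathbf G^{-1}(\mathbf D_j-\mathbf A_1)\|\le C2^{-cw}.
$$
These constants do not depend on $w$. On this event, multilinearity gives
$$
\|\wedge^k\mathbf D_j-\wedge^k\mathbf A_1\|\le V\,\|\wedge^k(\mathbf G^{-1}\mathbf D_j)-\wedge^k(\mathbf G^{-1}\mathbf A_1)\|\le CV2^{-cw}.
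$$
Fix $w$ large; from now on, constants may depend on it. Then, for $C\le j\le J-w$, the event
$$
\mathcal E=\big\{\|\wedge^k\mathbf A_1\|\ge cV,\ \ \|\mathbf G^{-1}\mathbf A_1\|\le C\big\} \tag{5.5}
$$
has probability at least $\theta/2$.

**Step (b).** We claim that, for every $0\le l\le J$, there is a deterministic subspace $\mathcal V_l$ of codimension $k$ such that
$$
\|\Pi_{\mathcal V_l}\mathbf L_l\|_{L^2}\le C2^{l\gamma_{k+1}}. \tag{5.6}
$$
Let $j$ be as in (5.5) and let $l=j+w'\le J$, where $w'\ge w$ will be fixed later. Constants that may depend on $w'$ are written $C'$. Define
$$
\chi(x)=1-e^{-\mathbf i2^ix},\qquad f=\frac{\varphi_j\mathbf 1_{I_i\setminus I_{j+w}}}{\chi},\qquad g=2^{l\nu}\mathbf 1_{I_l}.
$$
We have $|\chi|\ge c$ on $I_i\setminus I_{j+w}$ and $|\chi|\le2^{i-l}$ on $I_l$. In particular, $|f|\le C2^{i\nu}\mathbf 1_{I_i}$. Consider the block matrices
$$
\mathbf A=(\mathbf A_1,\mathbf A_2)=\big(\mathbf D_j[\chi f],\mathbf D_l[f]\big),\qquad\mathbf B=(\mathbf B_1,\mathbf L_l)=\big(\mathbf D_j[\chi g],\mathbf D_l[g]\big).
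$$
They are independent, because $f$ and $g$ have disjoint supports. By Lemma B.2 and $(S_k)$, for any deterministic matrix $\mathbf E$,
$$
\|\mathbf G^{-1}\mathbf A_2\|_{L^2}\le C2^{(l-i)/2},\qquad\|\mathbf E\mathbf B_1\|_{L^2}\le2^{-(l-i)}\|\mathbf E\mathbf L_l\|_{L^2},\qquad\|\mathbf G^{-1}\mathbf B_1\|_{L^2}\le C'. \tag{5.7}
$$

Multiplying a filter by $\chi$ amounts to differencing consecutive columns at octave $i$. Passing to octave $j$ or $l$ amounts to subsampling and rescaling the columns. Therefore
$$
\mathbf A+s\mathbf B=\mathbf D_i[f+sg]\,\mathbf S
$$
for a deterministic matrix $\mathbf S$ with $\|\mathbf S\|\le C'$. By (B.1), $|f+sg|\le C'|\varphi_i|$ for $s\in[0,1]$. Let
$$
\Theta=\max\big\{\|\wedge^{k+1}(\mathbf A+s\mathbf B)\|:\ s=0,\tfrac1{k+1},\dots,1\big\}.
$$
Lemmas B.2(i) and B.4, together with (5.3) at octave $i$, give $\|\Theta\|_{L^2}\le C'V\mu_{k+1}$.

By Markov's inequality, there is a realization of $\mathbf A$ in $\mathcal E$ for which
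$$
\|\mathbf G^{-1}\mathbf A_2\|\le C2^{(l-i)/2},\qquad\|\wedge^{k+1}\mathbf A\|\le\mathbb E(\Theta^2\mid\mathbf A)^{1/2}\le C'V\mu_{k+1}. \tag{5.8}
$$
Fix this realization for the rest of the step. By independence, the law of $\mathbf B$ is unchanged.

Let $\mathbf U$ and $\mathbf T$ contain the top $k$ left and right singular vectors of $\mathbf A_1$. Let $\boldsymbol\Sigma=\mathbf U^*\mathbf A_1\mathbf T$, so that $\det\boldsymbol\Sigma\ge cV$. The $k\times p$ matrix $\mathbf R=\boldsymbol\Sigma^{-1}\mathbf U^*\mathbf G$ has the right inverse $\mathbf G^{-1}\mathbf A_1\mathbf T$. By (5.5), its $k$ singular values are therefore at least $c$. Their product is at most $V/\det\boldsymbol\Sigma\le C$, whence $\|\mathbf R\|\le C$. It follows that
$$
\mathbf Q:=\mathbf T\boldsymbol\Sigma^{-1}\mathbf U^*\mathbf A_2=\mathbf T\mathbf R\mathbf G^{-1}\mathbf A_2\qquad\text{satisfies}\qquad\|\mathbf Q\|\le C2^{(l-i)/2}. \tag{5.9}
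$$

Let $\mathcal V_l$ be the orthogonal complement of the range of $\mathbf U$. For unit vectors $\mathbf u\in\mathcal V_l$ and $\mathbf t\in\mathbb R^{n_l}$, define
$$
d(s)=\det\left[(\mathbf U,\mathbf u)^*(\mathbf A+s\mathbf B)\begin{pmatrix}\mathbf T&-\mathbf Q\mathbf t\\\mathbf 0&\mathbf t\end{pmatrix}\right].
$$
The vector $\mathbf Q\mathbf t$ lies in the range of $\mathbf T$, so replacing it by zero does not change the determinant. By (2.1), $|d(s)|\le\|\wedge^{k+1}(\mathbf A+s\mathbf B)\|$. Since $d$ is a polynomial of degree at most $k+1$, Lagrange interpolation gives $|d'(0)|\le C\Theta$.

At $s=0$, the matrix in brackets is block diagonal with upper block $\boldsymbol\Sigma$, because $\mathbf u^*\mathbf A_1\mathbf T=\mathbf 0$ and $\mathbf U^*(\mathbf A_2-\mathbf A_1\mathbf Q)=\mathbf 0$. Hence
$$
d'(0)=\det\boldsymbol\Sigma\cdot\mathbf u^*(\mathbf L_l-\mathbf B_1\mathbf Q)\mathbf t+d(0)\operatorname{tr}(\mathbf R\mathbf G^{-1}\mathbf B_1\mathbf T).
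$$
Taking the supremum over $\mathbf u$ and $\mathbf t$, we obtain
$$
cV\,\|\Pi_{\mathcal V_l}(\mathbf L_l-\mathbf B_1\mathbf Q)\|\le C\Theta+C\|\wedge^{k+1}\mathbf A\|\,\|\mathbf G^{-1}\mathbf B_1\| .
$$
Now take $L^2$ norms with respect to $\mathbf B$ and use (5.7)–(5.9). This gives
$$
\|\Pi_{\mathcal V_l}\mathbf L_l\|_{L^2}\le C'\mu_{k+1}+C2^{-(l-i)/2}\,\|\Pi_{\mathcal V_l}\mathbf L_l\|_{L^2}.
$$
The constant $C$ does not depend on $w'$. Fix $w'$ so large that $C2^{-(l-i)/2}\le1/2$. This proves (5.6) for all $l\le J$ above a constant. For the remaining $l$, any subspace of codimension $k$ works by $(S_k)$.

We record a consequence. For any deterministic subspace $\mathcal V$, the orthogonal complement of $\mathcal V\cap\mathcal V_l$ in $\mathcal V$ has dimension at most $k$. On that complement, bound the spectral norm by the Frobenius norm. Then (5.6) yields
$$
\|\Pi_{\mathcal V}\mathbf L_l\|_{L^2}\le C2^{l\gamma_{k+1}}+\big(k\,\|\Pi_{\mathcal V}\mathbf M_l\Pi_{\mathcal V}\|\big)^{1/2},\qquad0\le l\le J. \tag{5.10}
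$$

**Step (c).** For deterministic $\mathbf E$, we have $\|\mathbf E\mathbf M_l\mathbf E^*\|\le\|\mathbf E\mathbf L_l\|_{L^2}^2$. So $(S_k)$, (5.6) and the Courant–Fischer principle give
$$
\sigma_q(\mathbf M_l)\le C2^{2l\gamma_q},\qquad q\le k+1,\quad0\le l\le J. \tag{5.11}
$$

For the lower bounds, regard $\mathbf A_1$ as random again. On $\mathcal E$, we have $\sigma_q(\mathbf A_1)\le C\mu_q$ for $q\le k$, and the product of these singular values is at least $cV$. Hence $\sigma_q(\mathbf A_1)\ge c\mu_q$ on $\mathcal E$.

Fix $q\le k$, and let $\mathcal V$ be the orthogonal complement of the top $q-1$ eigenvectors of $\mathbf M_i$. Then $\sigma_q(\mathbf A_1)\le\|\Pi_{\mathcal V}\mathbf A_1\|$. By Lemma B.2 and (5.10),
$$
c\mu_q\le\|\Pi_{\mathcal V}\mathbf A_1\|_{L^2}\le C\|\Pi_{\mathcal V}\mathbf L_i\|_{L^2}\le C\mu_{k+1}+C\sigma_q(\mathbf M_i)^{1/2}.
$$
Since $\gamma_q>\gamma_{k+1}$, there is a constant $i_0$ such that
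$$
\sigma_q(\mathbf M_i)\ge c2^{2i\gamma_q},\qquad q\le k,\quad i_0\le i\le J-2w. \tag{5.12}
$$

**Step (d).** If $J<i_0+2w$, then $J$ is bounded and $(S_{k+1})$ follows from $(S_k)$. Otherwise, apply Lemma B.5 on the range $[i_0,J-2w]$, with levels given by the distinct values among $\gamma_1,\dots,\gamma_{k+1}$. Its hypotheses are (5.1), (5.11) and (5.12). We obtain a symmetric matrix $\boldsymbol\Gamma'$ with eigenvalues $\max\{\gamma_q,\gamma_{k+1}\}$ such that
$$
\mathbf M_l\preceq C2^{2l\boldsymbol\Gamma'} \tag{5.13}
$$
on that range. Relation (5.13) extends to $l<i_0$ by (5.11), and to $J-2w<l\le J$ by (5.1).

Let $\mathcal V$ be the eigenspace of $\boldsymbol\Gamma'$ for the eigenvalue $\gamma_{k+1}$. By (5.10) and (5.13), $\|\Pi_{\mathcal V}2^{-l\boldsymbol\Gamma'}\mathbf L_l\|_{L^2}\le C$. Since $\mathcal V^\perp$ has dimension $k$,
$$
\|\Pi_{\mathcal V^\perp}2^{-l\boldsymbol\Gamma'}\mathbf L_l\|_{L^2}^2\le k\,\|2^{-l\boldsymbol\Gamma'}\mathbf M_l2^{-l\boldsymbol\Gamma'}\|\le C .
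$$
This proves $(S_{k+1})$. $\Box$

### 5.3 Proving Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Let $\mathbf S_j=\mathbf I+\mathbb E\mathbf W(2^j)=\mathbf I+\int|\varphi_j|^2d\mathbf F$. By Lemma B.1(iii), $\mathbf S_{j+1}\preceq C\mathbf S_j$. Case (i) of Lemma B.5 then gives the upper bound in (3.3).

The matrices $\widetilde{\mathbf S}_j=2^{2j\gamma_1}\mathbf S_j^{-1}$ have the same eigenvectors, with exponents $\gamma_1-\gamma_q$. They satisfy $\widetilde{\mathbf S}_j\preceq C\widetilde{\mathbf S}_{j+1}$. Case (ii) of the lemma gives $\widetilde{\mathbf S}_j\preceq\kappa2^{2j(\gamma_1\mathbf I-\boldsymbol\Gamma)}$, which is the lower bound. $\Box$

For Theorem 3.3, we rotate an expanding ellipse slowly and take a symmetric tensor power.

**Proof of Theorem 3.3.** Let $u=J/m$ and $T=\lceil J/\log u\rceil$, and define $\delta$ by $2^{J\delta}=T/(12m)$. If $u_0$ is large, then
$$
m<T\le J,\qquad0<m\delta\le\frac{\log_2u}{u}\le\frac1{12},\qquad2^{T\delta}\le e^2. \tag{5.14}
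$$
Let $\mathbf O$ be the planar rotation by $\pi/T$. For $1\le j\le J$, set $\mathbf d_j=\operatorname{diag}(2^{j\delta},1)$ and $\mathbf N_j=\mathbf O^j\mathbf d_j^2\mathbf O^{-j}$. Let $\mathbf S_j$ be the restriction of $\mathbf N_j^{\otimes m}$ to the symmetric tensors, a Euclidean space of dimension $m+1$. Its eigenvalues are $2^{2jq\delta}$, $q=0,\dots,m$. For $j>J$, set $\mathbf S_j=\mathbf S_J$.

We have $\|\mathbf d_j^{-1}\mathbf O^{\pm1}\mathbf d_j\|\le1+2^{J\delta}\pi/T\le e^{\pi/(12m)}$. So $\mathbf N_j$ and $\mathbf N_{j+1}$ bound each other up to the factor $2^{2\delta}e^{\pi/(6m)}$. Since $2^{1/6}e^{\pi/6}<2$,
$$
\tfrac12\mathbf S_j\preceq\mathbf S_{j+1}\preceq2\mathbf S_j. \tag{5.15}
$$

Let $Y$ be the stationary Gaussian process with spectral density $\mathbf S_k$ on the band $A_k$ of (4.1), for all $k\ge1$. Then
$$
\mathbb E\mathbf W(2^j)=\sum_kw_{jk}\mathbf S_k,\qquad w_{jk}=\int_{A_k}|\mathcal H_j(x)|^2dx,\qquad\sum_kw_{jk}=2\pi .
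$$
By (B.1), $w_{jk}\le C2^{-3(k-j)}$ for $k\ge j$, and $w_{jk}\le C2^{-(2\alpha-1)(j-k)}$ for $k\le j$. As $\alpha>1$, we get $\sum_kw_{jk}2^{|j-k|}\le C$. By the Cauchy–Schwarz inequality, $\sum_kw_{jk}2^{-|j-k|}\ge c$. Thus (5.15) gives
$$
c\,\mathbf S_j\preceq\mathbb E\mathbf W(2^j)\preceq C\,\mathbf S_j ,
$$
and $(A2)$ holds with $\gamma_q=(m+1-q)\delta$.

Let $\mathbf u_j=\mathbf O^j(1,0)^*$. Diagonalizing $\mathbf O$ over $\mathbb C$ shows that
$$
\mathbf u_j^{\otimes m}=2^{-m/2}\sum_{q=0}^m\binom mq^{1/2}e^{\mathbf i(2q-m)\pi j/T}\,\mathbf f_q
$$
for an orthonormal basis $\mathbf f_0,\dots,\mathbf f_m$ of the complex symmetric tensors. Since $T>m$, these exponentials are orthogonal over any $T$ consecutive values of $j$. So, for a unit symmetric tensor $\mathbf v$, the average of $\langle\mathbf v,\mathbf u_j^{\otimes m}\rangle^2$ over $J-T<j\le J$ is at least $2^{-m}$.

The tensor $\mathbf u_j^{\otimes m}$ is the top eigenvector of $\mathbf S_j$. Hence, by (5.14),
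$$
\max_{j\le J}\mathbf v^*\mathbf S_j\mathbf v\ge2^{-m}2^{2(J-T)m\delta}\ge\Big(\frac{c\,u}{\log u}\Big)^{2m}.
$$
This proves (3.4). For the last claim, take $\mathbf v$ orthogonal to the columns of $\mathbf P$, so that $\mathbf v^*Y=\mathbf v^*Z$. $\Box$

## 6 Conclusion and open problems

For Gaussian processes with stationary increments, power-law wavelet eigenvalues characterize the signal-plus-noise model, uniformly in dimension and sample size. At the level of mean matrices, the characterization is limited by the number of distinct exponents relative to the number of octaves, and (1.4) is the worst-case loss.

Some questions remain open. (i) Does Theorem 3.1 hold for general strictly stationary increments, if $\mathbf P$ is allowed to be random? Step (b) relies on the independence of disjoint frequency bands. (ii) What is the optimal dependence on $r$ of the constant in Theorem 3.1? (iii) Can $(A1)$ be restricted to a long window of coarse octaves, with a conclusion valid away from its ends?

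## Appendix A. Assumptions on the wavelet multiresolution analysis

The MRA is orthonormal. The first three conditions are those of ABDW.

**(W1)** $\int\psi^2=1$, $\int t^\ell\psi(t)dt=0$ for $0\le\ell<N$, and $\int t^N\psi(t)dt\ne0$.

**(W2)** $\phi$ and $\psi$ are integrable and compactly supported, and $\widehat\phi(0)=1$.

**(W3)** $\sup_x|\widehat\psi(x)|(1+|x|)^\alpha<\infty$ for some $\alpha>1$.

Let $\mathsf m_0,\mathsf m_1$ be the trigonometric polynomials with $\widehat\phi(2x)=\mathsf m_0(x)\widehat\phi(x)$ and $\widehat\psi(2x)=\mathsf m_1(x)\widehat\phi(x)$. The next condition is used only in Theorem 3.2.

**(W4)** The only zero of $\mathsf m_1$ on $\mathbb T$ is the origin.

For Daubechies wavelets, $|\mathsf m_1(x)|\ge|\sin(x/2)|^N$ (Daubechies (1992), Chapter 6), so $(W4)$ holds.

## Appendix B. Auxiliary statements

The first lemma collects the properties of the filters. The upper bound in (B.1) is due to Moulines et al. (2007). The lower bound expresses leakage.

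**Lemma B.1.** *Assume $(W1)$–$(W3)$.*

*(i) There is $\eta\in(0,1]$ such that, for $j\ge1$ and $x\in\mathbb T$,*
$$
c\,2^{j\nu}\mathbf 1_{\{|x|\le\eta2^{-j}\}}\le|\varphi_j(x)|\le C\,2^{j\nu}(1+2^j|x|)^{-N-\alpha}. \tag{B.1}
$$

*(ii) For some $j_*$, $\sum_{j=1}^{j_*}|\varphi_j|\ge c$ on $\mathbb T$.*

*(iii) Under $(W4)$, $|\varphi_{j+1}|\le C|\varphi_j|$ for all $j\ge1$.*

**Proof.** Expanding $\psi(2^{-j}\cdot)$ in the translates of $\phi$ gives
$$
|\mathcal H_j(y)|\,|\widehat\phi(y)|=2^{j/2}|\widehat\psi(2^jy)|,\qquad y\in\mathbb R. \tag{B.2}
$$
By orthonormality and compact support, $\sum_\ell|\widehat\phi(x+2\pi\ell)|^2=1$ for every $x$. By $(W1)$, $|\widehat\psi(y)|$ is comparable to $|y|^N$ near zero.

The lower bound in (i) follows because $|\widehat\phi|\le1$. By compactness, each $x\in\mathbb T$ has a representative $y\in x+2\pi\mathbb Z$ with $|\widehat\phi(y)|\ge c$, and we can take $y=x$ near zero. Since $|y|\ge|x|$, (B.2) and $(W3)$ give the upper bound.

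For (ii), note first that $\varphi_1(0)\ne0$. Suppose all the $\mathcal H_j$ vanish at some $x\ne0$. Iterating $|\widehat\phi(y)|^2=|\widehat\phi(2y)|^2+|\widehat\psi(2y)|^2$ gives
$$
|\widehat\phi(y)|^2=\sum_{j\ge1}|\widehat\psi(2^jy)|^2=0\qquad\text{for all }y\in x+2\pi\mathbb Z,
$$
a contradiction. So the $\varphi_j$ have no common zero, and compactness yields (ii).

Under $(W4)$, the function $\mathsf m_1(2y)\mathsf m_0(y)/\mathsf m_1(y)$ is bounded. Thus $|\widehat\psi(4y)|\le C|\widehat\psi(2y)|$, and (iii) follows from (B.2). $\Box$

In the next two lemmas, $\Delta^NY$ is Gaussian and $\mathbf E$ is any deterministic matrix with $p$ columns.

**Lemma B.2.** *(i) If two filters satisfy $|\varphi|\le|\varphi'|$, then $\mathbf D_j[\varphi']$ has the law of $\mathbf D_j[\varphi]$ plus an independent centered Gaussian matrix. In particular, $\|\mathbf E\mathbf D_j[\varphi]\|_{L^2}\le\|\mathbf E\mathbf D_j[\varphi']\|_{L^2}$.*

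*(ii) For $0\le i\le j\le J$,*
$$
\|\mathbf E\mathbf D_i[\varphi]\|_{L^2}\le\|\mathbf E\mathbf D_j[\varphi]\|_{L^2}\le2^{(j-i)/2}\|\mathbf E\mathbf D_i[\varphi]\|_{L^2}.
$$

**Proof.** The covariance of $\mathbf D_j[\varphi]$ is linear in $|\varphi|^2$. For (i), add an independent copy of $\mathbf D_j[(|\varphi'|^2-|\varphi|^2)^{1/2}]$ and use Jensen's inequality.

For (ii), group the columns of $\mathbf D_i[\varphi]$ by their index modulo $2^{j-i}$. By stationarity, $\mathbf D_i[\varphi]\mathbf D_i[\varphi]^*$ is then the average of $2^{j-i}$ positive semidefinite matrices, each distributed as $\mathbf D_j[\varphi]\mathbf D_j[\varphi]^*$. The first inequality follows by convexity, and the second by keeping a single term. $\Box$

**Lemma B.3.** *Let $\boldsymbol\Gamma$ be symmetric with spectrum in $[0,\gamma_1]$, and suppose $\|2^{-j\boldsymbol\Gamma}\mathbf L_j\|_{L^2}\le C_1$ for $0\le j\le J$. Then $\|2^{-j\boldsymbol\Gamma}\mathbf D_j\|_{L^2}\le CC_1$ for $1\le j\le J$. Moreover, for $w<j\le J-w$,*
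$$
\big\|2^{-j\boldsymbol\Gamma}\big(\mathbf D_j-\mathbf D_j[\varphi_j\mathbf 1_{I_{j-w}\setminus I_{j+w}}]\big)\big\|_{L^2}\le CC_1\big(2^{-w(\alpha-1)}+2^{-w(\nu-\gamma_1)}\big).
$$

**Proof.** By (B.1),
$$
|\varphi_j|\le C\sum_{i=0}^j2^{j\nu-(j-i)(N+\alpha)}\mathbf 1_{I_i},
$$
and only the terms with $i<j-w$ are needed outside $I_{j-w}$. By Lemma B.2 and $\boldsymbol\Gamma\succeq\mathbf 0$, the $i$-th term contributes at most
$$
C\,2^{(j-i)(\nu-N-\alpha+1/2)}\,\|2^{-i\boldsymbol\Gamma}\mathbf L_i\|_{L^2}\le CC_12^{-(j-i)(\alpha-1)}.
$$
Similarly, the restriction of $\varphi_j$ to $I_{j+w}$ contributes at most
$$
C2^{-w\nu}\|2^{-j\boldsymbol\Gamma}\mathbf L_{j+w}\|_{L^2}\le CC_12^{-w(\nu-\gamma_1)}.
$$
Summing proves both claims. $\Box$

The next lemma replaces Jensen's inequality for the nonconvex function $\|\wedge^k\cdot\|$. Its proof uses Gaussian decoupling (cf. Kwapień (1987)). The diagonal terms can be controlled because each minor depends on only $k^2$ Gaussian variables.

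**Lemma B.4.** *Let $\mathbf A$ and $\mathbf B$ be independent centered Gaussian matrices of the same size, with arbitrarily correlated entries. Then*
$$
\|\wedge^k\mathbf A\|_{L^2}\le C_k\,\|\wedge^k(\mathbf A+\mathbf B)\|_{L^2},
$$
*where $C_k$ depends only on $k$.*

**Proof.** Let $\ell$ range over the symmetric $k$-linear forms that polarize the minors $\det(\mathbf U^*\cdot\mathbf V)$ in (2.1), and let $\mathcal M=\sup_\ell|\ell|$. Let $\mathbf A',\mathbf A_1,\dots,\mathbf A_k$ be independent copies of $\mathbf A$, and write $\mathbf A^{[i]}$ for an argument repeated $i$ times. Set
$$
a_i=\|\mathcal M(\mathbf A^{[i]},\mathbf A_{i+1},\dots,\mathbf A_k)\|_{L^2},
$$
so that $a_k=\|\wedge^k\mathbf A\|_{L^2}$.

Fix $i\ge1$, suppress the last $k-i$ arguments, and let $\mathbb E'$ integrate over $\mathbf A'$. By multilinearity, there are numerical coefficients $c_{i,s}$ such that
$$
\ell(\mathbf A^{[i]})=\mathbb E'\ell\big((\mathbf A+\mathbf A')^{[i-1]},\mathbf A-\mathbf A'\big)+\sum_{s=1}^ic_{i,s}\,\mathbb E'\ell\big(\mathbf A^{[i-s]},\mathbf A'^{[s]}\big). \tag{B.3}
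$$
The matrices $(\mathbf A\pm\mathbf A')/\sqrt2$ are independent copies of $\mathbf A$. So the supremum over $\ell$ of the absolute value of the first term has $L^2$ norm at most $2^{i/2}a_{i-1}$.

For a fixed $\ell$, the other terms depend on $\mathbf A'$ only through $\mathbf U^*\mathbf A'\mathbf V$. This is a linear image of a standard Gaussian vector $\xi\in\mathbb R^{k^2}$. Let $\xi_1,\dots,\xi_s$ be independent copies of $\xi$. On the finite-dimensional space of $s$-linear forms $b$ on $\mathbb R^{k^2}$, the quantity $\mathbb E|b(\xi_1,\dots,\xi_s)|$ is a norm. Hence
$$
|\mathbb E\,b(\xi,\dots,\xi)|\le C_k\,\mathbb E|b(\xi_1,\dots,\xi_s)| .
$$
Uniformly in $\ell$, the $s$-th term of (B.3) is thus bounded by $C_k$ times the conditional mean of $\mathcal M$, with $\mathbf A'^{[s]}$ replaced by $s$ independent copies. It follows that $a_i\le C_k\sum_{i'<i}a_{i'}$, and so $a_k\le C_ka_0$.

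Finally, let $\mathbf G_1,\dots,\mathbf G_k$ be independent copies of $\mathbf A+\mathbf B$. Since $\mathcal M$ is convex in each argument, $a_0\le\|\mathcal M(\mathbf G_1,\dots,\mathbf G_k)\|_{L^2}$. With independent random signs $\epsilon_i$, polarization gives
$$
\ell(\mathbf G_1,\dots,\mathbf G_k)=\frac1{k!}\,\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_k\det\Big(\mathbf U^*\Big(\sum_i\epsilon_i\mathbf G_i\Big)\mathbf V\Big)\Big].
$$
Each signed sum has the law of $\sqrt k(\mathbf A+\mathbf B)$. Therefore $a_0\le(k^{k/2}/k!)\,\|\wedge^k(\mathbf A+\mathbf B)\|_{L^2}$. $\Box$

The last lemma is deterministic. The comparison of consecutive spectral projections follows Raghunathan (1979) and Ruelle (1979). We add the dimension-free bookkeeping that leads to $\Phi$.

**Lemma B.5.** *Let $m\ge1$ and $0\le g_0<\dots<g_m\le\nu$, with consecutive gaps at least $\delta$. For $0\le j_0\le j\le j_1$, let $\mathbf S_j$ be positive semidefinite. Let $\mathbb R^p=\bigoplus_{k=0}^mE_k(j)$ be an orthogonal decomposition into $\mathbf S_j$-invariant subspaces whose dimensions, possibly zero, do not depend on $j$. Suppose the eigenvalues of $\mathbf S_j$ on $E_k(j)$ are at most $K2^{2jg_k}$ and, if $k\ge1$, at least $K^{-1}2^{2jg_k}$. Suppose also that*

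*(i) $\mathbf S_{j+1}\preceq K\mathbf S_j$ for all $j$, or (ii) $\mathbf S_j\preceq K\mathbf S_{j+1}$ for all $j$.*

*Let $\boldsymbol\Gamma$ act as $g_k$ on $E_k(j_1)$. Then, with $C=C(K,\nu)$,*
$$
\mathbf S_j\preceq\big(C\min\{\delta^{-1},\Phi(j_1/m)\}\big)^{2m}\,2^{2j\boldsymbol\Gamma},\qquad j_0\le j\le j_1 .
$$

**Proof.** Let $\Pi_k(j)$ be the projection onto $\bigoplus_{l\ge k}E_l(j)$. Fix $q$ and a unit vector $\mathbf v\in E_q(j_1)$. Set
$$
x_k(j)=\|\Pi_k(j)\mathbf v\|,\qquad z_k=\max_j2^{j(g_k-g_q)}x_k(j),\qquad Z_k=z_0+\dots+z_k .
$$
We claim that, for $k\ge1$,
$$
x_k(j)\le x_k(j+1)+C2^{-j(g_k-g_q)}Z_{k-1}. \tag{B.4}
$$

In case (ii), comparing quadratic forms gives $\|\Pi_k(j)\mathbf y\|\le C2^{-j(g_k-g_l)}\|\mathbf y\|$ for $\mathbf y\in E_l(j+1)$ and $l<k$. Decomposing $\mathbf v$ at octave $j+1$ yields (B.4).

In case (i), the same comparison gives
$$
\|\Pi_k(j+1)(\mathbf I-\Pi_{l+1}(j))\|\le C2^{-j(g_k-g_l)},\qquad l<k. \tag{B.5}
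$$
Orthogonal projections $\Pi,\Pi'$ of equal finite rank satisfy $\|(\mathbf I-\Pi')\Pi\|=\|\Pi'(\mathbf I-\Pi)\|$. So (B.5) with $l=k-1$ also bounds $\|(\mathbf I-\Pi_k(j+1))\Pi_k(j)\|$. Using $x_k\le x_{k-1}$, we get
$$
\begin{aligned}
x_k(j)&\le x_k(j+1)+\|\Pi_k(j+1)(\mathbf I-\Pi_k(j))\mathbf v\|+\|(\mathbf I-\Pi_k(j+1))\Pi_k(j)\mathbf v\|\\
&\le x_k(j+1)+C\sum_{l<k}2^{-j(g_k-g_l)}x_l(j),
\end{aligned}
$$
which again implies (B.4).

For $k>q$, we have $x_k(j_1)=0$. Summing (B.4) over the octaves therefore gives $Z_k\le CZ_{k-1}/(g_k-g_q)$. Trivially, $Z_s\le(m+1)2^{j_1(g_s-g_q)}$ for $s\ge q$. Hence, for every $s\ge q$,
$$
Z_m\le(m+1)\,2^{j_1(g_s-g_q)}\prod_{k>s}\frac C{g_k-g_q}. \tag{B.6}
$$
The choice $s=q$ yields $Z_m\le(C/\delta)^m$.

For the gap-free bound, write $u=j_1/m$, $\Phi=\Phi(u)$ and $\tau=\log_2\Phi$. Since $\Phi\ge\sqrt{u+e}$, we have $j_1/\tau\le2m\Phi$. Let $s\ge q$ be the largest index with $j_1(g_s-g_q)\le(s-q)\tau$. Then $2^{j_1(g_s-g_q)}\le\Phi^{s-q}$, and $1/(g_k-g_q)\le2m\Phi/(k-q)$ for $k>s$. So (B.6) gives
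$$
Z_m\le(m+1)\prod_{i=1}^m\frac{Cm\Phi}{i}\le(C\Phi)^m .
$$

Finally, $\|\mathbf S_j^{1/2}\mathbf v\|\le K^{1/2}2^{jg_q}Z_m$. Summing over the $m+1$ values of $q$ gives $\|\mathbf S_j^{1/2}2^{-j\boldsymbol\Gamma}\|\le(C\min\{\delta^{-1},\Phi\})^m$, which is the claim. $\Box$

## References

Abry, P., Boniece, B. C., Didier, G. and Wendt, H. (2021). On high-dimensional wavelet eigenanalysis. arXiv:2102.05761.

Abry, P., Boniece, B. C., Didier, G. and Wendt, H. (2022). Wavelet eigenvalue regression in high dimensions. arXiv:2108.03770.

Abry, P. and Didier, G. (2018a). Wavelet estimation for operator fractional Brownian motion. *Bernoulli* 24.

Abry, P. and Didier, G. (2018b). Wavelet eigenvalue regression for $n$-variate operator fractional Brownian motion. *J. Multivariate Anal.* 168.

Abry, P., Didier, G., Orejola, O. and Wendt, H. (2024). On the empirical spectral distribution of large wavelet random matrices based on mixed-Gaussian fractional measurements in moderately high dimensions. arXiv:2401.02815.

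Abry, P., Didier, G., Orejola, O. and Wendt, H. (2025). A spectral clustering-type algorithm for the consistent estimation of the Hurst distribution in moderately high dimensions. arXiv:2501.18115.

Bochi, J., Potrie, R. and Sambarino, A. (2019). Anosov representations and dominated splittings. *J. Eur. Math. Soc.* 21; arXiv:1605.01742.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Chen, W. W. and Hurvich, C. M. (2006). Semiparametric estimation of fractional cointegrating subspaces. *Ann. Statist.* 34.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37.

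Forni, M. and Lippi, M. (2001). The generalized dynamic factor model: representation theory. *Econometric Theory* 17.

Gouëzel, S. and Stoyanov, L. (2019). Quantitative Pesin theory for Anosov diffeomorphisms and flows. *Ergodic Theory Dynam. Systems* 39; arXiv:1610.05547.

Kwapień, S. (1987). Decoupling inequalities for polynomial chaos. *Ann. Probab.* 15.

Moulines, E., Roueff, F. and Taqqu, M. S. (2007). On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. *J. Time Ser. Anal.* 28.

Quas, A., Thieullen, P. and Zarrabi, M. (2019). Explicit bounds for separation between Oseledets subspaces. *Dyn. Syst.* 34; arXiv:1808.07230.

Raghunathan, M. S. (1979). A proof of Oseledec's multiplicative ergodic theorem. *Israel J. Math.* 32.

Ruelle, D. (1979). Ergodic theory of differentiable dynamical systems. *Publ. Math. IHÉS* 50.

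Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis. *J. Amer. Statist. Assoc.* 114.
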